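# A Short Convergence Proof for BFGS on Deformed $q$-Optimal Transport, with a Necessary Correction

Claude

*Autonomous unpublished manuscript*

**Abstract:** Deformed $q$-optimal transport produces sparse transport plans, and its dual can be minimized by the Broyden–Fletcher–Goldfarb–Shanno (BFGS) method. The main theorem of Bao and Sakaue bounds the dual gradient after $K$ iterations by an explicit multiple of $r^K$, with an absolute constant $r<1$. We show that this statement is false as printed, already for two-point marginals, so it has no proof at full strength. We then give a short, self-contained proof of a corrected version. Under the original assumption and with the original prefactor, the bound holds with an absolute $r$ after an explicit warm-up. It also holds for every $K$ if $r$ may depend on the warm-up length. The proof combines one scalar integral estimate with a one-step inequality for a Lyapunov function, and it uses no Hessian.

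**Keywords:** optimal transport; deformed entropy; quasi-Newton method; Wolfe conditions; Lyapunov function

## 1. Introduction

Regularization turns optimal transport (OT) into a problem with an unconstrained, differentiable dual. The Shannon entropy [1] gives dense transport plans, whereas the squared 2-norm [2] gives sparse ones. Bao and Sakaue [3] joined the two by a family of regularizers indexed by $q\in[0,1]$, and called the resulting problem deformed $q$-optimal transport ($q$-DOT). Their main theorem asserts that BFGS with a Wolfe line search solves the $\ell_2$-regularized dual at a linear rate independent of the problem parameters. Their argument follows Powell [4] and Byrd et al. [5]. It uses eight lemmas, which bound the Hessian and count the iterations whose direction makes a good angle with the gradient.

Shorter analyses of BFGS rest on the trace–log-determinant potential of Byrd and Nocedal [6]. Rodomanov [7] and Jin et al. [8] used it to obtain explicit global rates. The shortest such proof that we know is due to Ding et al. [9]. These theorems assume a globally Lipschitz gradient, which the $q$-DOT dual lacks for $q>0$, and restricting them to a sublevel set gives a rate that depends on the initial point. Jin et al. also obtained an eventual rate that depends only on the line search. It requires a Lipschitz Hessian, which the $q$-DOT dual lacks even locally for $q<1/2$.

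In this study, we determine what can be retained of the theorem of [3] and prove it directly. We do not prove the printed statement, because it is false: BFGS starts from the identity matrix, and it can stall for arbitrarily many iterations when the scale of that matrix is far from the curvature of the objective. Once a warm-up accounts for this, the claimed inequality follows from two short lemmas.

Our contributions are (i) a short proof of the inequality of [3], with its assumption, its prefactor, and an absolute rate, after an explicit warm-up; (ii) versions valid from the first iteration; and (iii) a counterexample showing that a correction is unavoidable. Section 2 fixes the notation. Section 3 states and proves the convergence theorem, and Section 4 presents the counterexample. Appendix A contains the remaining proofs.

## 2. Background

### 2.1. Preliminaries

We write $[x]_+=\max\{x,0\}$, and $\|\cdot\|$ denotes the Euclidean norm of a vector or the Frobenius norm of a matrix. A differentiable $\kappa$-strongly convex function $f$ satisfies $f(z')\ge f(z)+\langle\nabla f(z),z'-z\rangle+\frac\kappa2\|z'-z\|^2$. Minimizing both sides over $z'$ gives

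$$\|\nabla f(z)\|^2\ge 2\kappa\,(f(z)-\min f). \tag{1}$$

### 2.2. Deformed $q$-Optimal Transport and Its Dual

Fix probability vectors $a\in\mathbb R^n$ and $b\in\mathbb R^m$, a cost matrix $D\in\mathbb R^{n\times m}$, and parameters $q\in[0,1]$ and $\lambda,\kappa>0$. Put $N=\max\{n,m\}$. The dual map and the conjugate of the regularizer are

$$p(\eta)=\Big[1+(1-q)\frac\eta\lambda\Big]_+^{1/(1-q)},\qquad \Omega^*(\eta)=\frac{\lambda}{2-q}\,p(\eta)^{2-q},$$

with $p(\eta)=e^{\eta/\lambda}$ for $q=1$. The function $p=(\Omega^*)'$ is nondecreasing and locally Lipschitz, and $p'=p^q/\lambda$ wherever $p>0$.

For $z=(\alpha,\beta)\in\mathbb R^{n+m}$, let $\eta_{ij}(z)=-D_{ij}-\alpha_i-\beta_j$ and $P_{ij}(z)=p(\eta_{ij}(z))$. The $\ell_2$-regularized dual objective and its gradient are

$$\tilde F(z)=\langle a,\alpha\rangle+\langle b,\beta\rangle+\sum_{i,j}\Omega^*(\eta_{ij}(z))+\frac\kappa2\|z\|^2,$$

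$$\nabla\tilde F(z)=\big(a-P(z)\mathbf 1,\; b-P(z)^\top\mathbf 1\big)+\kappa z. \tag{2}$$

The objective is $\kappa$-strongly convex. We denote its minimizer by $z_*$ and set

$$\Delta(z)=\tilde F(z)-\tilde F(z_*),\qquad Z_T=\{z: P_{ij}(z)\le T\text{ for all }i,j\}\quad(T>0).$$

## 3. Optimization and Convergence Analysis

### 3.1. Optimization Algorithm

Write $g^{(k)}=\nabla\tilde F(z^{(k)})$ and $\Delta_k=\Delta(z^{(k)})$. We omit the superscript $(k)$ when discussing a single iteration.

> **Algorithm 1:** BFGS with a Wolfe line search
>
> **Input:** $z^{(0)}\ne z_*$, tolerances $0<\gamma'<\frac12$ and $\gamma'<\gamma<1$, and $B^{(0)}=\sigma I$ with $\sigma>0$.
>
> For $k=0,\dots,K-1$:
>
> 1. Set $s=-\rho B^{-1}g$ and $z^{(k+1)}=z^{(k)}+s$, where $\rho>0$ is any step size such that
> $$\Delta_k-\Delta_{k+1}\ge\gamma'(-g^\top s),\qquad g^{(k+1)\top}s\ge\gamma\,g^\top s. \tag{3}$$
> 2. With $\zeta=g^{(k+1)}-g^{(k)}$, set
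> $$B^{(k+1)}=B-\frac{Bss^\top B}{s^\top Bs}+\frac{\zeta\zeta^\top}{s^\top\zeta}. \tag{4}$$
>
> Return $z^{(K)}$.

The algorithm of [3] is the case $\sigma=1$. If a gradient vanishes, the algorithm returns $z_*$ and Theorem 1 below is trivial, so we assume $g^{(k)}\neq0$ for $k<K$. The matrices $B^{(k)}$ are then positive definite and the gaps $\Delta_k$ decrease, as verified in Appendix A.2.

### 3.2. Convergence Analysis

We keep the assumption of [3], which places no restriction on the intermediate iterates.

**Assumption 1.** For a given $\tau\in(0,1)$, both $z_*$ and $z^{(K)}$ lie in $Z_\tau$.

With $\sigma=1$ and $\kappa=2N\tau^q/\lambda$, Theorem 1 of [3] asserts that

$$\|g^{(K)}\|<\sqrt{\frac{16\,\Delta_0N\tau^q}{\lambda}}\;r^K=\sqrt{8\kappa\Delta_0}\;r^K \tag{5}$$

for an absolute constant $r<1$, independent of $(\lambda,\tau,q,N)$. We allow an absolute constant to depend on $(\gamma,\gamma')$, as the constant in [3] does.

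To state the corrected result, define

$$c=\frac{2\gamma'(1-\gamma)}3,\qquad \delta=\frac{\Delta_0}{\lambda\tau^{2-q}},\qquad \psi(L)=(n+m)\Big(\frac\sigma L-1-\log\frac\sigma L\Big),$$

and the warm-up length

$$K_0=\psi(3\kappa)+\delta\Big(1+\psi\big(3\kappa(1+\delta)\big)+\frac{1+\delta}{c}\Big). \tag{6}$$

The first term accounts for the scale of the initial matrix, and the second for a distant initial point.

**Theorem 1.** *Under Assumption 1, Algorithm 1 with $\kappa=2N\tau^q/\lambda$ satisfies*

$$\|g^{(K)}\|^2\le4\kappa\Delta_0\,e^{-c[K-K_0]_+}. \tag{7}$$

*Moreover, Equation (5) holds*

1. *for $K\ge2K_0$, with the absolute constant $r=e^{-c/4}$;*
2. *for every $K$, with $r=\exp(-\min\{c/2,\,1/(4K_0)\})$;*
3. *for every $K$, with the absolute constant $r=e^{-c/2}$, if $\sigma=3\kappa$ and either $q=0$ or all iterates lie in $Z_\tau$.*

The proof is given in Section 3.3. Parts 1 and 2 apply to the unmodified algorithm of [3]. Section 4 shows that for this algorithm one cannot have both an absolute $r$ and validity for every $K$.

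The explicit rate proposed in [3] is $(1-C/8)^{1/4}$, where

$$C=\frac{(1-\gamma)^3\gamma'}{8(1-\gamma')^2}\,e^{-2(n+m)/e}\le\frac{\gamma'(1-\gamma)}{8}\,e^{-2(n+m)/e}\le\frac1{32}\,e^{-2(n+m)/e}.$$

Part 2 recovers Equation (5) with this very rate, for every $K$, whenever $K_0\le128\,e^{2(n+m)/e}$. Indeed, in that case $\min\{2c,1/K_0\}\ge C/4$, so our $r$ satisfies $r^4\le e^{-C/4}\le1-C/8$.

### 3.3. Proofs

We need one lemma about the objective and one about the algorithm. Both are proved from first principles in Appendix A. Let

$$E(z',z)=\tilde F(z')-\tilde F(z)-\langle\nabla\tilde F(z),z'-z\rangle,\qquad \ell_k=\frac{\|\zeta^{(k)}\|^2}{s^{(k)\top}\zeta^{(k)}}.$$

**Lemma 1.**

*(a) If $z,z'\in Z_T$, then $\|\nabla\tilde F(z')-\nabla\tilde F(z)\|^2\le2\,(\kappa+2NT^q/\lambda)\,E(z',z)$.*

*(b) If $z_*\in Z_\tau$, then each $z$ lies in $Z_T$ for $T=2\tau\big(1+\Delta(z)/(\lambda\tau^{2-q})\big)$.*

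**Lemma 2.** *For any $L>0$, let $c_L=2\gamma'(1-\gamma)\kappa/L$. Then, for $0\le k\le K$,*

$$\Delta_k\le\Delta_0\exp\Big(-c_L\Big[k-\psi(L)-\sum_{j<k}\Big(\frac{\ell_j}L-1\Big)\Big]_+\Big).$$

**Proof of Theorem 1.** Suppose that $z^{(k)},z^{(k+1)}\in Z_T$. We have $E(z^{(k+1)},z^{(k)})+E(z^{(k)},z^{(k+1)})=s^\top\zeta$, so adding Lemma 1(a) for the two orders gives

$$\ell_k\le\kappa\big(1+(T/\tau)^q\big). \tag{8}$$

By Lemma 1(b) and $\Delta_{k+1}\le\Delta_k$, we may take $T/\tau=2(1+\delta\Delta_k/\Delta_0)$. Since $q\le1$,

$$\ell_k\le3\kappa\,(1+\delta\Delta_k/\Delta_0)\le L':=3\kappa(1+\delta).$$

Lemma 2 with $L=L'$ therefore gives $\Delta_k/\Delta_0\le\exp\big(-c[k-\psi(L')]_+/(1+\delta)\big)$. This bound is nonincreasing in $k$, so its sum is at most its first term plus its integral over $[0,\infty)$. Hence

$$\sum_{k<K}\Big(\frac{\ell_k}{3\kappa}-1\Big)\le\delta\sum_{k<K}\frac{\Delta_k}{\Delta_0}\le\delta\Big(1+\psi(L')+\frac{1+\delta}c\Big)=K_0-\psi(3\kappa).$$

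Lemma 2 with $L=3\kappa$ now gives $\Delta_K\le\Delta_0e^{-c[K-K_0]_+}$. By Assumption 1, Lemma 1(a) applies to $z=z_*$ and $z'=z^{(K)}$ with $T=\tau$, and it gives $\|g^{(K)}\|^2\le4\kappa\Delta_K$. This proves Equation (7).

Part 1 follows from $K-K_0\ge K/2$. For part 2, put $c'=\min\{c,1/(2K_0)\}$. Then $c[K-K_0]_+\ge c'K-\frac12$, and $e^{1/2}<2$. In part 3, $\psi(3\kappa)=0$ and Equation (8) gives $\ell_k\le2\kappa$, so Lemma 2 with $L=3\kappa$ yields $\Delta_K\le\Delta_0e^{-cK}$ directly. $\square$

**Remark 1.** The closest earlier argument for Lemma 2 is that of Ding et al. [9] (Lemmas 2.1 and 2.3 and Theorem 5.2), which builds on [6,8]. We use the same potential and the same line-search estimate. They bound a product over all iterations and then apply the arithmetic–geometric mean (AM–GM) inequality twice, obtaining a contraction factor that varies with $K$. We combine the gap and the potential into one Lyapunov function, so the argument closes within a single iteration and gives a fixed rate with a delay. Over [9], this is a modest simplification.

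Lemma 1(a) is an entrywise form of the standard co-coercivity inequality ([10], Theorem 2.1.5). Using a crude linear rate to sum curvature errors is an idea from Jin et al. [8]. Here Lemma 1(b) replaces their Lipschitz Hessian assumption, and the second pass reuses the same lemma. Table 1 summarizes the comparison.

**Table 1.** Comparison of the arguments.

| | Regularity used | From one step to $K$ steps | Eventual absolute rate |
|---|---|---|---|
| Bao and Sakaue [3] | Hessian bounds | AM–GM and counting angles | Claimed; see Remark 2 |
| Jin et al. [8] | Lipschitz gradient and Hessian | Geometric means of four weighted ratios | Yes |
| Ding et al. [9] | Lipschitz gradient | Product bound and AM–GM twice | No |
| This paper | The scalar bound $p'\le p^q/\lambda$ | Iterating one inequality | Yes |

## 4. Counterexample

The following instances are very well behaved. Every iterate stays in $Z_\tau$, the objective is quadratic along the whole run, and the line search can be arbitrarily close to exact.

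**Proposition 1.** *Fix $\gamma,\gamma'$, an integer $N\ge2$, and $\theta\in[1-\gamma,1)$. Let $q=0$, $\tau=2/3$, $\sigma=1$, and $\omega=1/(2N-1)$. For every $\lambda>0$, with $\kappa=2N/\lambda$, there are an OT instance on the real line with $n=m=N$ and an initial point with the following properties. Taking $\theta$ times the exact line-search step satisfies Equation (3) at each iteration, $z_*$ and all iterates lie in $Z_\tau$, and $\sqrt{8\kappa\Delta_0}\le2\omega$. Furthermore,*

*(a) $\displaystyle\lim_{\lambda\to\infty}\|g^{(K)}\|\ge\frac{\theta\omega}{2N+1}$ for every $K\ge1$;*

*(b) $\displaystyle\lim_{\lambda\to0}\|g^{(K)}\|\ge(1-\theta)\,\omega$ for $1\le K\le2N$.*

The proof is in Appendix A.3. If Equation (5) held with $r$ independent of $\lambda$, part (a) would give $2r^K\ge\theta/(2N+1)$ for all $K$, which is impossible for $r<1$. Thus Theorem 1 of [3] fails for $N=2$, even if $r$ may depend on $N$.

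Restricting to weak regularization, say $\lambda\le1$, does not restore it. Part (b) then forces $2r^{2N}\ge1-\theta$, so $1-r=O(1/N)$.

**Remark 2.** Two steps of the proof in [3] fail; we use its notation here. First, its Lemma 3 cannot hold when $M_1,M_2\to0$ with $M_1/M_2$ and $K$ fixed, because the left side tends to zero while the right side is constant. Second, the last step of the main proof bounds $1-C/(1+(R/\tau)^q)^3$ from above using $R\ge\tau$, although this expression is nondecreasing in $R$.

## Appendix A. Deferred Proofs

### Appendix A.1. Proof of Lemma 1

**Proof.** Write $P=P(z)$ and $P'=P(z')$. We have $E(z',z)=\frac\kappa2\|z'-z\|^2+\sum_{i,j}E_{ij}$, with $E_{ij}$ as below. For any positive $T\ge\max\{P_{ij},P'_{ij}\}$, we have $0\le p'\le T^q/\lambda$ almost everywhere between $\eta_{ij}(z)$ and $\eta_{ij}(z')$. Hence, for either order of the endpoints,

$$E_{ij}:=\int_{\eta_{ij}(z)}^{\eta_{ij}(z')}\big(p(t)-P_{ij}\big)\,dt\ \ge\ \frac\lambda{T^q}\int_{\eta_{ij}(z)}^{\eta_{ij}(z')}\big(p(t)-P_{ij}\big)p'(t)\,dt=\frac{\lambda(P'_{ij}-P_{ij})^2}{2T^q}. \tag{A1}$$

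(a) The vector of row and column sums of an $n\times m$ matrix $X$ has norm at most $\sqrt{2N}\|X\|$. By Equation (2) and the Cauchy–Schwarz inequality,

$$\begin{aligned}\|\nabla\tilde F(z')-\nabla\tilde F(z)\|^2&\le\big(\kappa\|z'-z\|+\sqrt{2N}\|P'-P\|\big)^2\\&\le\Big(\kappa+\frac{2NT^q}\lambda\Big)\Big(\kappa\|z'-z\|^2+\frac\lambda{T^q}\|P'-P\|^2\Big).\end{aligned}$$

The last factor is at most $2E(z',z)$ by Equation (A1).

(b) It suffices to consider an entry $P_{ij}(z)=\nu\tau$ with $\nu>1$. Apply Equation (A1) to this entry of $E(z,z_*)=\Delta(z)$, with $T=\nu\tau$. The other terms are nonnegative and $P_{ij}(z_*)\le\tau$, so

$$\frac{2\Delta(z)}{\lambda\tau^{2-q}}\ge\frac{(\nu-1)^2}{\nu^q}\ge\frac{(\nu-1)^2}{\nu}\ge\nu-2.\qquad\square$$

### Appendix A.2. Proof of Lemma 2

**Proof.** Consider iteration $k$ with $B\succ0$, and write $B_+=B^{(k+1)}$. Then $g^\top s<0$, so Equation (3) gives $\Delta_{k+1}<\Delta_k$ and $s^\top\zeta\ge(1-\gamma)(-g^\top s)>0$. Define the positive numbers

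$$u=\frac{s^\top\zeta}{s^\top Bs},\qquad v=\frac{\|Bs\|^2}{L\,s^\top Bs},\qquad w=\frac{\Delta_k-\Delta_{k+1}}{c_L\Delta_k}.$$

Their product is at least one. Indeed, $Bs=-\rho g$, so Equations (3) and (1) give

$$uv=\frac{\|g\|^2\,s^\top\zeta}{L\,(g^\top s)^2}\ge\frac{(1-\gamma)\|g\|^2}{L\,(-g^\top s)}\ge\frac{\gamma'(1-\gamma)\,2\kappa\Delta_k}{L\,(\Delta_k-\Delta_{k+1})}=\frac1w.$$

Since $B_+s=\zeta$, Equation (4) says that $X-Xss^\top X/(s^\top Xs)$ is the same for $X=B$ and $X=B_+$. In a basis starting with $s$, the two quadratic forms thus have the same Schur complement, and their leading entries are $s^\top Bs$ and $s^\top\zeta$. Hence $B_+\succ0$ and $\det B_+=u\det B$.

Let $\Psi(B)=\operatorname{tr}(B/L)-\log\det(B/L)-(n+m)$ be the Byrd–Nocedal potential. The inequality $\log x\le x-1$, applied to the eigenvalues of $B/L$, shows that $\Psi\ge0$. Applied to $v$ and $w$, it gives

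$$\Psi(B_+)-\Psi(B)=\frac{\ell_k}L-v-\log u\le\frac{\ell_k}L-v+\log v+\log w\le\frac{\ell_k}L-2+w.$$

Because $\Delta_{k+1}=(1-c_Lw)\Delta_k\le e^{-c_Lw}\Delta_k$, the term $w$ cancels:

$$\Delta_{k+1}\,e^{c_L\Psi(B_+)}\le e^{-c_L(2-\ell_k/L)}\;\Delta_k\,e^{c_L\Psi(B)}.$$

Iterate this inequality, and use $\Psi(B^{(0)})=\psi(L)$ and $\Psi\ge0$. The positive part may be inserted because $\Delta_k\le\Delta_0$. $\square$

### Appendix A.3. Proof of Proposition 1

Tridiagonal quadratics are a standard device for lower bounds [10], and one is used for BFGS in [9]. Powell [11] studied the harm done by a badly scaled initial matrix under unit steps.

**Proof.** *The instance.* Place points at $i\lambda(1-\omega)$ for $i=1,\dots,2N$. The odd points support $a$, the even points support $b$, and the cost is the distance. Give the two end points mass $\omega$ and all others mass $2\omega$, so each marginal has total mass one. Order the dual variables along the line and put $x=z/\lambda$.

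Suppose $\|x\|_\infty<\omega/2$. Adjacent points then have the plan entry $\omega-x_i-x_{i+1}\in(0,2\omega)$. All other entries vanish, because $1-3(1-\omega)+\omega<0$ for $\omega\le1/3$. Thus $z\in Z_{2/3}$. The linear terms of the objective cancel, leaving

$$\tilde F(\lambda x)=\text{const}+\frac\lambda2x^\top Ax,\qquad x^\top Ax=2N\|x\|^2+\sum_{i<2N}(x_i+x_{i+1})^2.$$

In particular, $z_*=0$ and $g=Ax$. The symmetric matrix $A\succeq2NI$ is tridiagonal, with $A_{11}=2N+1$ and $A_{i,i+1}=1$.

Start from $x^{(0)}=\omega A^{-1}e_1$, so that $g^{(0)}=\omega e_1$ and $x^{(0)\top}Ax^{(0)}\le\omega^2/(2N)$. The ellipsoid $x^\top Ax\le\omega^2/(2N)$ lies in the cube above, and it contains all the iterates because the steps decrease $x^\top Ax$. We also obtain $8\kappa\Delta_0\le4\omega^2$.

On a quadratic, $\theta$ times the exact step gives

$$\Delta_k-\Delta_{k+1}=(1-\theta/2)(-g^\top s),\qquad g^{(k+1)\top}s=(1-\theta)g^\top s,$$

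so Equation (3) holds.

*The recursion.* Let $H=B^{-1}$, $h=Hg$, and $\xi=s/\lambda$. The standard inverse form of Equation (4) ([12], Equation (6.17)) gives

$$\xi=-\theta\frac{g^\top h}{h^\top Ah}h,\qquad g_+=g+A\xi,\qquad H_+=VHV^\top+\lambda\frac{\xi\xi^\top}{\xi^\top A\xi},\qquad V=I-\frac{\xi\xi^\top A}{\xi^\top A\xi}. \tag{A2}$$

This map is continuous in $(g,H,\lambda)$ wherever $H\succeq0$, $\lambda\ge0$, and $Hg\ne0$. The step $\xi$ is unchanged when $H$ is multiplied by a positive number. For fixed $K$, it therefore suffices to run the limiting recursion and check that its directions do not vanish.

*(a)* The first step is parallel to $e_1$ and independent of $\lambda$. The matrices $G=H/\lambda$ obey Equation (A2) with $\lambda$ replaced by one, and $G^{(1)}\to e_1e_1^\top/A_{11}$ as $\lambda\to\infty$.

From this limit, every step is parallel to $e_1$, and $G$ stays fixed because $Ve_1=0$. The first coordinate of $g^{(k)}$ is $(1-\theta)^k\omega\ne0$, so no direction vanishes. Consequently,

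$$\lim_{\lambda\to\infty}g^{(K)}=\omega e_1-\omega\big(1-(1-\theta)^K\big)\frac{Ae_1}{A_{11}}.$$

The second coordinate has absolute value at least $\theta\omega/(2N+1)$.

*(b)* Run Equation (A2) with $\lambda=0$ and $H^{(0)}=I$. Let $S_j$ be the span of the first $\min\{j,2N\}$ coordinate vectors. As long as the steps are defined, two facts follow by induction.

First, since $A$ is tridiagonal, $g^{(k)}$ and $\xi^{(k)}$ lie in $S_{k+1}$, and $H^{(k)}$ differs from $I$ only in its leading block on $S_{k+1}$.

Second, $H^{(k)}\succeq0$ and

$$\ker H^{(k)}=A\operatorname{span}\{\xi^{(0)},\dots,\xi^{(k-1)}\}.$$

For the induction step, note that $y\in\ker H_+$ exactly when $V^\top y\in\ker H$. The map $V^\top$ changes any vector only by a multiple of $A\xi$, and it annihilates $A\xi$. It also fixes $\ker H$, because $\xi$ lies in the range of $H$. Thus $\ker H_+=\ker H+\operatorname{span}\{A\xi\}$.

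Now $g^{(k)}=A\big(x^{(0)}+\sum_{j<k}\xi^{(j)}\big)$, so $H^{(k)}g^{(k)}=0$ would imply $x^{(0)}\in S_k$. However, the last coordinate of $x^{(0)}$ is nonzero, since otherwise back substitution in $Ax^{(0)}=\omega e_1$ would give $x^{(0)}=0$. The steps are therefore defined for all $k<2N$.

For $1\le k<2N$, the step $\xi^{(k)}$ is orthogonal to $\ker H^{(k)}$, which contains $Ae_1$. Hence $e_1^\top A\xi^{(k)}=0$, and the first coordinate of the gradient keeps the value $(1-\theta)\omega$ that it had after the first step. $\square$
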